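\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Data}{\mathcal{D}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zbar}{\bar{\mathbf{z}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Zeroth-Order SGD with Extreme Sparsity:\\
A Short Proof with the Correct Noise Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse zeroth-order SGD perturbs only $k$ coordinates, chosen to carry a fraction $c$ of the squared gradient norm. The main theorem of Guo et al.\ (arXiv:2406.02913) gives it an $O(kL/(cT))$ rate on smooth losses and a linear rate under the Polyak--\L{}ojasiewicz (PL) condition, each up to a noise floor. However, that theorem cannot be proved as printed: quadratic examples violate its first floor, $3\sigma^2$, for every $c<1/4$, and its PL floor for every $c$. We correct the floors and prove both rates for all $c\in(0,1]$, with the original step size and no added assumption. The core of the proof is a three-line inequality that takes no expectation over the data. The corrected floors are $K\sigma^2$ and $K\sigma^2/(2\mu)$, where $K=(1+\sqrt{1-c})/(1-\sqrt{1-c})$. They hold for any order of the examples, and in that generality $K$ is optimal. The printed $3\sigma^2$ follows for $c\ge3/4$, and for $c\ge1/2$ if the mask is chosen before a fresh example is drawn.
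\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods fine-tune a language model from loss values alone, which removes the memory cost of backpropagation \citep{malladi}. The price is a gradient estimate whose second moment grows with the number of perturbed parameters. It is therefore natural to perturb only a few of them.

\textbf{Convergence with Sensitive Parameters.} \citet{guo} perturb $k$ of the $d$ parameters, selected to hold a fraction $c$ of the squared norm of the sample gradient. Their Theorem~1 asserts that $k/c$ then takes the place of $d$ in the usual ZO rates.\footnote{We refer throughout to the June 2024 arXiv text \citep{guo}. We make no claim about the later conference version \citep{guo25}.}

\textbf{The Obstacle: Masks That Capture Noise.} A mask can cover much of a sample gradient while covering only its noise. The argument in \citep{guo} misses this case, because it measures progress on the very example that produced the step. Separately, its PL bound omits a geometric sum. Both printed inequalities turn out to be false in general, so we ask:

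\emph{Do the claimed rates survive under the same assumptions, and how little is needed to prove them?}

\textbf{Our Proposal: Pair the Noise with Its Reflection.} Write the sample gradient as $G+e$, where $G$ is the full gradient, and let $P$ be the projection onto the mask. At the step size $\eta$ of \citep{guo}, the expected decrease of the full loss is at least
\[
\tfrac{\eta}{2}\,\ip{G-e}{P(G+e)}.
\]
Without $P$, this inner product is a difference of squares. One use of Cauchy--Schwarz pays for removing $P$. The cross term $\ip{G}{e}$ cancels algebraically, so we never average over examples, and it does not matter how the mask depends on them.

\textbf{Summary of Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of both rates of \citep{guo}, with corrected noise floors (Theorem~\ref{thm:main}). It uses no auxiliary lemma and none of our other results.
\item We do \emph{not} prove the printed floors in general. We refute them under the exact hypotheses of \citep{guo}, and show that ours are optimal under the hypotheses of Theorem~\ref{thm:main} (Section~\ref{sec:examples}).
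\item We give conditions under which $3\sigma^2$ is valid, and we treat a positive perturbation radius (Propositions~\ref{prop:three} and~\ref{prop:eps}).
\end{itemize}

\section{Background and Related Works}

This section fixes the estimator and identifies the earlier ideas on which we rely.

\subsection{Zeroth-Order Optimization}

\textbf{Gradient estimator.} Let $f(\w;\xi)$ be the loss of $\w\in\R^d$ on an example $\xi$. For a data distribution $\Data$, put $\F(\w)=\E_{\xi\sim\Data}f(\w;\xi)$, and suppose $\F^*=\inf\F>-\infty$.

\begin{definition}[\textbf{SPSA estimator} \citep{spall}]\label{def:spsa}
For a direction $\z\in\R^d$ and a radius $\eps>0$, let
\[
\hat g_\eps(\w,\xi,\z)=\frac{f(\w+\eps\z;\xi)-f(\w-\eps\z;\xi)}{2\eps}\,\z .
\]
Its limit as $\eps\to0$ is $\hat g_0(\w,\xi,\z)=\ip{\nabla f(\w;\xi)}{\z}\,\z$.
\end{definition}

The analysis in \citep{guo} identifies $\hat g_\eps$ with $\hat g_0$. We likewise take $\eps=0$ unless we say otherwise, and return to $\eps>0$ in Section~\ref{sec:eps}.

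\textbf{Standard analysis.} Inserting the moments of the estimator into the smoothness inequality and telescoping is the method of \citet{nesterov} and \citet{ghadimi}. The passage to a linear rate under the PL condition is also standard \citep{karimi}, as is the use of Cauchy--Schwarz on a relative gradient error \citep{polyak}. We use all three. The Gaussian moment that produces the factor $k+2$ is classical and appears in \citep{guo}; we rederive it in one sentence.

\subsection{Sparsity in Stochastic Optimization}

Sparse ZO perturbations were analyzed by \citet{ohta} and \citet{liu}. More recently, \citet{wen} proved a finite-radius bound with decreasing steps. They assume a fixed mask that covers the \emph{full} gradient, so the obstacle above does not arise for them.

Coverage of the \emph{sample} gradient is the contraction property used in gradient compression \citep{stich}. The closest general analysis is that of \citet{ajalloeian}, who obtain bounds of the same shape as ours for biased SGD. To apply it here, one must split the masked estimator into a bias and a centered noise, and bound each with two constants. Our pairing of $G+e$ with $G-e$ avoids that step. Finally, \citet{he} showed that a greedily selected subspace can lock onto noise and stall GaLore. Our first counterexample adapts their mechanism to coordinate masks with a prescribed coverage $c$.

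\section{Convergence under Extreme Sparsity}

We first recall the algorithm and the printed claim. We then state the corrected theorem and two complements.

\subsection{Sensitive Masks and the Printed Claim}

We identify a mask of size $k$ with the orthogonal projection $P$ onto its $k$ coordinates. It is \emph{sensitive} at $(\w,\xi)$ if it maximizes $\|P\nabla f(\w;\xi)\|$ among masks of that size.

\begin{definition}[\textbf{Sparse ZO-SGD}]\label{def:alg}
Fix $\w_0$. At step $t$, choose an example $\xi_t$ and a mask $P_t$ of size $k$. Then draw $\z_t\sim\mathcal N(\mathbf 0,\mathbf I_d)$ independently of everything so far, and set
\[
\w_{t+1}=\w_t-\eta\,\hat g_\eps(\w_t,\xi_t,\zbar_t),\qquad \zbar_t=P_t\z_t .
\]
\end{definition}

The example and the mask may depend on the past and on each other. The algorithm of \citep{guo} is the special case of i.i.d.\ examples and sensitive masks. Write $\Delta_t=\E\F(\w_t)-\F^*$. For $\eta=1/(L(k+2))$, Theorem~1 of \citep{guo} claims
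\begin{equation}\label{eq:G1}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\F(\w_t)\|^2\le O\Big(\frac{kL}{cT}\Big)\Delta_0+3\sigma^2 \tag{G1}
\end{equation}
and, under the PL condition,
\begin{equation}\label{eq:G2}
\Delta_T\le\Big(1-O\Big(\frac{\mu c}{Lk}\Big)\Big)^T\Delta_0+\frac{3\sigma^2c}{2L(k+2)} . \tag{G2}
\end{equation}

\subsection{Theoretical Convergence Rate}

The assumptions are listed in Appendix~\ref{app:assumptions}. They are those of \citep{guo}, except that the mask need only cover \emph{at least} a fraction $c$.

\begin{theorem}[\textbf{Corrected convergence rate of sparse ZO-SGD}]\label{thm:main}
Let $\eta=1/(L(k+2))$ and $\rho=\sqrt{1-c}$. Under Assumptions~\ref{as:noise} (bounded error), \ref{as:smooth} (smoothness) and \ref{as:cover} (coverage), the iterates with $\eps=0$ satisfy, for every $T\ge1$,
\begin{equation}\label{eq:smooth}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\F(\w_t)\|^2
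\le\frac{2L(k+2)}{(1-\rho)\,T}\,\Delta_0+\frac{1+\rho}{1-\rho}\,\sigma^2 .
\end{equation}
If Assumption~\ref{as:pl} (PL condition) also holds, then
\begin{equation}\label{eq:pl}
\Delta_T\le\Big(1-\frac{(1-\rho)\mu}{L(k+2)}\Big)^T\Delta_0+\frac{1+\rho}{1-\rho}\cdot\frac{\sigma^2}{2\mu} .
\end{equation}
\end{theorem}

Appendices~\ref{app:smooth} and~\ref{app:pl} contain the entire proof. Since $1-\rho=c/(1+\rho)$ lies in $[c/2,c]$, the terms involving $\Delta_0$ are those of \eqref{eq:G1} and \eqref{eq:G2}. Only the floors differ, and $(1+\rho)/(1-\rho)\le4/c$.

\textbf{What is simpler.} The argument in \citep{guo} computes the $d\times d$ second-moment matrix of the estimator, passes to its trace, derives descent for the sample loss, and converts sample quantities to full ones by a variance decomposition. Ours needs one scalar fourth-moment computation and the three lines of \eqref{eq:key}. It uses no matrix identity, no variance decomposition and no unbiasedness. It therefore also covers cyclic and shuffled passes through the data.

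\subsection{Recovering the Printed Constant}

Call the examples \emph{fresh} if each $\xi_t$ has law $\Data$ and is independent of all earlier steps. Call the masks \emph{preselected} if, in addition, $\xi_t$ is independent of the earlier steps and $P_t$ jointly. Static masks with i.i.d.\ examples are of this kind.

\begin{proposition}[\textbf{When the floor $3\sigma^2$ is valid}]\label{prop:three}
Under the hypotheses of \eqref{eq:smooth}, Inequality~\eqref{eq:G1} holds in each of the following cases:
\begin{itemize}
\item[(a)] $c\ge3/4$;
\item[(b)] $c\ge1/2$ and the masks are preselected;
\item[(c)] $c$ is arbitrary, the masks are preselected, Assumption~\ref{as:cover} holds with equality, and also $\|P_t\nabla\F(\w_t)\|^2\ge c\|\nabla\F(\w_t)\|^2$.
\end{itemize}
For $1/4<c<3/4$ and fresh examples, \eqref{eq:G1} holds if the step size is multiplied by $\theta=2c-\frac12$ and the term involving $\Delta_0$ is divided by $\theta$.
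\end{proposition}

The proof is in Appendix~\ref{app:three}. The coverage measured in \citep{guo} is about $1/2$. At $c=1/2$, either preselecting the mask or halving the step suffices.

\subsection{A Positive Perturbation Radius}\label{sec:eps}

\begin{proposition}[\textbf{Finite differences}]\label{prop:eps}
Let $\eps>0$, $\delta=L\eps(k+2)/2$ and $0<\lambda<1-\rho$. Both bounds of Theorem~\ref{thm:main} hold for $\hat g_\eps$ after replacing $1-\rho$ by $1-\rho-\lambda$, and $(1+\rho)\sigma^2$ by $(1+\rho)(\sigma+\delta)^2+4\delta^2/\lambda$.
\end{proposition}

Letting $\eps\to0$ with $\lambda$ proportional to $\eps$ returns the constants of Theorem~\ref{thm:main}. Appendix~\ref{app:eps} gives the proof and shows that some term in $\eps$ is unavoidable.

\section{Counterexamples and Sharpness}\label{sec:examples}

Three questions decide whether the corrections are needed:
\begin{itemize}
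\item \textbf{RQ1:} Can the floor in \eqref{eq:G1} be independent of $c$?
\item \textbf{RQ2:} Can the floor in \eqref{eq:G2} decay with $k$, at least when $c=1$?
\item \textbf{RQ3:} Can the factor $(1+\rho)/(1-\rho)$ in Theorem~\ref{thm:main} be lowered?
\end{itemize}
Each answer is no. All losses below are quadratic, so $\hat g_\eps=\hat g_0$ for every $\eps$. The first two examples meet every hypothesis of \citep{guo}: the data are i.i.d.\ uniform on $\{-1,1\}$, the masks are sensitive, and the coverage equals $c$. In both we fix $L,\sigma>0$.

\subsection{RQ1: The Floor Grows like $1/c$}\label{sec:rq1}

Let $k/d<c<1$. Write $\w=(u,v)\in\R^k\times\R^{d-k}$ and take
\[
f(\w;\xi)=\frac{\xi\sigma}{\sqrt k}\sum_{i=1}^k u_i+\frac L2\|v\|^2,
\qquad \F(\w)=\frac L2\|v\|^2 .
\]
Assumptions~\ref{as:noise}--\ref{as:pl} hold with $\mu=L$. Choose $v_0$ with equal entries and $L^2\|v_0\|^2=\sigma^2(1-c)/c$.

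When $v=v_0$, the squared entries of $\nabla f$ equal $\sigma^2/k$ on the $u$ block and $\sigma^2(1-c)/(c(d-k))$ on the $v$ block. The former are larger because $c>k/d$. So the sensitive mask is the $u$ block, and its coverage is exactly $c$. Hence $v$ never moves, whatever the step size, and for all $t$,
\[
\|\nabla\F(\w_t)\|^2=\frac{1-c}{c}\,\sigma^2,\qquad
\Delta_t=\frac{1-c}{c}\cdot\frac{\sigma^2}{2\mu}.
\]
Let $T\to\infty$. Then \emph{\eqref{eq:G1} fails for every $c<1/4$, and \eqref{eq:G2} fails whenever $k+2>3c^2/(1-c)$.} Since $d$ can be arbitrarily large, requiring $c\gg k/d$ does not help. For $c\le1/2$, both floors of Theorem~\ref{thm:main} are within a factor $8$ of these values.

The faulty step in \citep{guo} replaces $\E f(\w_{t+1};\xi_t)$ by $\E\F(\w_{t+1})$, although $\w_{t+1}$ depends on $\xi_t$. Here each step lowers the loss of its own example and leaves $\F$ unchanged.

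\subsection{RQ2: The PL Floor Does Not Decay with $k$}\label{sec:rq2}

Take $f(\w;\xi)=\frac L2\|\w\|^2+\xi\sigma w^{(1)}$, where $w^{(1)}$ is the first coordinate. Start at $\w_0=\mathbf 0$ and always select the first $k$ coordinates. All gradients along the run are supported there, so this mask is sensitive and $c=1$. Again Assumptions~\ref{as:noise}--\ref{as:pl} hold with $\mu=L$.

Every step of \eqref{eq:key} is now an equality, with $\rho=0$, $\|e\|=\sigma$ and $\|G\|^2=2L\F(\w_t)$. Thus
\[
\Delta_{t+1}=\Big(1-\frac1{k+2}\Big)\Delta_t+\frac{\sigma^2}{2L(k+2)},
\qquad\text{so}\qquad \Delta_T\longrightarrow\frac{\sigma^2}{2L}.
\]
This limit equals the floor in \eqref{eq:pl}, and it exceeds the floor in \eqref{eq:G2} for every $k\ge2$. As $\Delta_0=0$, no reading of the $O(\cdot)$ in \eqref{eq:G2} avoids the contradiction. The printed floor counts the noise of a single step, where the geometric sum over all steps is needed.

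\subsection{RQ3: Optimality of the Constant}

\begin{proposition}[\textbf{Sharpness}]\label{prop:sharp}
Fix $c\in(0,1]$. In neither bound of Theorem~\ref{thm:main} can $(1+\rho)/(1-\rho)$ be replaced by a smaller number depending only on $c$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Unlike the two examples above, it uses the freedom that Theorem~\ref{thm:main} allows in choosing examples and masks.

\section{Conclusion}

The rates claimed in \citep{guo} are correct, and they follow from one elementary inequality. The printed noise floors are not correct: they must be of order $\sigma^2/c$ and $\sigma^2/(c\mu)$. One question about constants remains. For $1/4\le c<3/4$, we have not decided whether \eqref{eq:G1} holds at the original step size when the examples are i.i.d.\ and the masks are sensitive with coverage exactly $c$. In that range Theorem~\ref{thm:main} gives a floor of at most $14\sigma^2$.

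\begin{thebibliography}{14}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Guo et~al.(2024)]{guo}
W.~Guo, J.~Long, Y.~Zeng, Z.~Liu, X.~Yang, Y.~Ran, J.~R. Gardner, O.~Bastani, C.~De~Sa, X.~Yu, B.~Chen, and Z.~Xu.
Zeroth-order fine-tuning of LLMs with extreme sparsity. arXiv:2406.02913, 2024.

\bibitem[Guo et~al.(2025)]{guo25}
W.~Guo et~al.
Zeroth-order fine-tuning of LLMs with transferable static sparsity. In \emph{ICLR}, 2025.

\bibitem[He et~al.(2025)]{he}
Y.~He, P.~Li, Y.~Hu, C.~Chen, and K.~Yuan.
Subspace optimization for large language models with convergence guarantees.
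In \emph{ICML}, 2025. arXiv:2410.11289.

\bibitem[Karimi et~al.(2016)]{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition.
In \emph{ECML PKDD}, 2016.

\bibitem[Liu et~al.(2024)]{liu}
Y.~Liu, Z.~Zhu, C.~Gong, M.~Cheng, C.-J. Hsieh, and Y.~You.
Sparse MeZO: Less parameters for better performance in zeroth-order LLM fine-tuning. arXiv:2402.15751, 2024.

\bibitem[Malladi et~al.(2023)]{malladi}
S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora.
Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov}
Y.~Nesterov and V.~Spokoiny.
Random gradient-free minimization of convex functions.
\emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.

\bibitem[Ohta et~al.(2020)]{ohta}
M.~Ohta, N.~Berger, A.~Sokolov, and S.~Riezler.
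Sparse perturbations for improved convergence in stochastic zeroth-order optimization. In \emph{LOD}, 2020.

\bibitem[Polyak(1987)]{polyak}
B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem[Spall(1992)]{spall}
J.~C. Spall.
Multivariate stochastic approximation using a simultaneous perturbation gradient approximation.
\emph{IEEE Transactions on Automatic Control}, 37(3):332--341, 1992.

\bibitem[Stich et~al.(2018)]{stich}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi.
Sparsified SGD with memory. In \emph{NeurIPS}, 2018.

\bibitem[Wen et~al.(2026)]{wen}
Z.~Wen, X.~Song, J.~Wang, P.~Luo, J.~Zeng, D.~Li, and T.~Sun.
Wanda-guided sparse perturbations for efficient zeroth-order optimization. arXiv:2611.16317, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

Section~\ref{app:notation} collects the symbols. Section~\ref{app:theory} states the assumptions and proves Theorem~\ref{thm:main}. Section~\ref{app:extra} proves the three propositions, none of which is needed for the theorem.

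\section{Notations}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning at step $t$}\\
\midrule
$G$ & full gradient $\nabla\F(\w_t)$\\
$g=G+e$ & sample gradient $\nabla f(\w_t;\xi_t)$, with error $e$\\
$P$, $\zbar$, $\hat g$ & mask, masked Gaussian direction, and gradient estimate\\
$\E_\z$ & expectation over $\z_t$, given the past, $\xi_t$ and $P_t$\\
$\Delta_t$ & expected gap $\E\F(\w_t)-\F^*$\\
$\rho$ & $\sqrt{1-c}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Theoretical Convergence Rate}\label{app:theory}

\subsection{Assumptions}\label{app:assumptions}

\begin{assumption}[\textbf{Bounded gradient error}]\label{as:noise}
$\|\nabla f(\w;\xi)-\nabla\F(\w)\|\le\sigma$ for all $\w$ and $\xi$.
\end{assumption}

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Each $\nabla f(\cdot\,;\xi)$, and hence $\nabla\F$, is $L$-Lipschitz, with $L>0$.
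\end{assumption}

\begin{assumption}[\textbf{PL condition}]\label{as:pl}
For some $\mu\in(0,L]$ and all $\w$, $\|\nabla\F(\w)\|^2\ge2\mu(\F(\w)-\F^*)$.
\end{assumption}

\begin{assumption}[\textbf{Coverage}]\label{as:cover}
For some $c\in(0,1]$, almost surely at every step,
\[
\|P_t\nabla f(\w_t;\xi_t)\|^2\ge c\,\|\nabla f(\w_t;\xi_t)\|^2 .
\]
\end{assumption}

Integrating along a segment gives the usual form of smoothness,
\begin{equation}\label{eq:taylor}
|\F(\w+h)-\F(\w)-\ip{\nabla\F(\w)}{h}|\le\tfrac L2\|h\|^2,
\end{equation}
and likewise for each $f(\cdot\,;\xi)$. The choice $h=-\nabla\F(\w)/L$ shows that $\mu\le L$ is automatic unless $\F$ is constant. Gradients grow at most linearly, uniformly in $\xi$, so all expectations below are finite.

\subsection{Proof for Equation~\ref{eq:smooth}, Theorem~\ref{thm:main}}\label{app:smooth}

\begin{proof}
Fix $t$, and write $G=\nabla\F(\w_t)$, $g=\nabla f(\w_t;\xi_t)=G+e$ and $\hat g=\ip{g}{\zbar}\zbar$. Terms that are odd in some $z_i$ have mean zero, and $\E_\z[z_i^2\|\zbar\|^2]=3+(k-1)$ for each selected coordinate $i$. Hence
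\[
\E_\z\hat g=Pg,\qquad \E_\z\|\hat g\|^2=(k+2)\ip{g}{Pg}.
\]
Assumption~\ref{as:cover} says that $\|Pg-g\|\le\rho\|g\|$. By \eqref{eq:taylor} and $L\eta(k+2)=1$,
\begin{equation}\label{eq:key}
\begin{aligned}
\tfrac2\eta\big(\F(\w_t)-\E_\z\F(\w_{t+1})\big)
&\ge 2\ip{G}{\E_\z\hat g}-L\eta\,\E_\z\|\hat g\|^2=\ip{G-e}{Pg}\\
&\ge\ip{G-e}{G+e}-\rho\,\|G-e\|\,\|G+e\|\\
&\ge\|G\|^2-\|e\|^2-\rho\,\big(\|G\|^2+\|e\|^2\big).
\end{aligned}
\end{equation}
The second line is Cauchy--Schwarz, and the third is $xy\le(x^2+y^2)/2$. Using $\|e\|\le\sigma$ and taking expectations,
\begin{equation}\label{eq:step}
\tfrac2\eta(\Delta_t-\Delta_{t+1})\ge(1-\rho)\,\E\|\nabla\F(\w_t)\|^2-(1+\rho)\sigma^2 .
\end{equation}
Sum over $t<T$, use $\Delta_T\ge0$, and divide by $(1-\rho)T$.
\end{proof}

\subsection{Proof for Equation~\ref{eq:pl}, Theorem~\ref{thm:main}}\label{app:pl}

\begin{proof}
Let $q=\eta\mu(1-\rho)\in(0,1)$. Assumption~\ref{as:pl} turns \eqref{eq:step} into
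\[
\Delta_{t+1}\le(1-q)\Delta_t+\tfrac\eta2(1+\rho)\sigma^2 .
\]
Iterate, and use $\sum_{j\ge0}(1-q)^j=1/q$.
\end{proof}

\section{Supplementary Proofs}\label{app:extra}

The two summations above use only \eqref{eq:step}. So any bound
\begin{equation}\label{eq:ab}
\tfrac2\eta(\Delta_t-\Delta_{t+1})\ge a\,\E\|G\|^2-b,\qquad 0<a\le1,\quad b\ge0,
\end{equation}
gives Theorem~\ref{thm:main} with $a$ in place of $1-\rho$ and $b$ in place of $(1+\rho)\sigma^2$. In particular, the right side of \eqref{eq:smooth} becomes $2\Delta_0/(a\eta T)+b/a$.

\subsection{Proof for Proposition~\ref{prop:three}}\label{app:three}

\begin{proof}
In case (a), $\rho\le1/2$, so $(1+\rho)/(1-\rho)\le3$.

For preselected masks, condition on the past and on $P$, and let $\E_\xi$ average over the example. Since $\E_\xi e=0$, we have $\E_\xi\|g\|^2=\|G\|^2+\E_\xi\|e\|^2$ and $\E_\xi\|Pg\|^2=\|PG\|^2+\E_\xi\|Pe\|^2$. The right side of the first line of \eqref{eq:key} has mean $X=\|PG\|^2-\E_\xi\|Pe\|^2$. In case (b),
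\[
X=\E_\xi\|Pg\|^2-2\,\E_\xi\|Pe\|^2\ge c\|G\|^2-(2-c)\sigma^2,
\]
so the floor is $(2/c-1)\sigma^2\le3\sigma^2$. In case (c),
\[
X=2\|PG\|^2-\E_\xi\|Pg\|^2\ge c\|G\|^2-c\sigma^2,
\]
so the floor is $\sigma^2$.

Finally, let $\eta=\theta/(L(k+2))$ with $\theta=2c-\frac12\in(0,1)$. The right side of the first line of \eqref{eq:key} becomes
\[
\theta\,\ip{G-e}{Pg}+(1-\theta)\cdot2\ip{G}{Pg}.
\]
Bound the first inner product as in \eqref{eq:key}. For the second,
\[
2\ip{G}{Pg}=\|PG\|^2+\|Pg\|^2-\|Pe\|^2\ge c\|g\|^2-\|e\|^2,
\]
whose mean over a fresh example is at least $c\|G\|^2-(1-c)\sigma^2$. Thus \eqref{eq:ab} holds with
\[
a=\theta(1-\rho)+(1-\theta)c\ge c/2,\qquad
b=\big(\theta(1+\rho)+(1-\theta)(1-c)\big)\sigma^2 .
\]
Using $4c-1=2\theta$ and $c=1-\rho^2$, we get $3a\sigma^2-b=\theta(2\rho-1)^2\sigma^2\ge0$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:eps}}\label{app:eps}

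\begin{proof}
By \eqref{eq:taylor} for $f$, we have $\hat g=(\ip{g}{\zbar}+r)\zbar$ with $|r|\le L\eps\|\zbar\|^2/2$. The chi-squared moments $\E_\z\|\zbar\|^4=k(k+2)$ and $\E_\z\|\zbar\|^6=k(k+2)(k+4)$ give $\E_\z r^2\le\delta^2$ and $\E_\z\|r\zbar\|^2\le(k+2)\delta^2$. By the Cauchy--Schwarz and Minkowski inequalities,
\[
\ip{G}{\E_\z\hat g}\ge\ip{G}{Pg}-\delta\|G\|,\qquad
\E_\z\|\hat g\|^2\le(k+2)(\|Pg\|+\delta)^2 .
\]
Since $\|Pg\|\le\|G\|+\sigma$, the lower bound in \eqref{eq:key} drops by at most
\[
4\delta\|G\|+2\delta\sigma+\delta^2
\le\lambda\|G\|^2+4\delta^2/\lambda+(1+\rho)(2\delta\sigma+\delta^2).
\]
This is \eqref{eq:ab} with the stated constants.
\end{proof}

Some dependence on $\eps$ is necessary. Take $d=k=1$ and a single loss, equal to $w^2/2$ for $w\ge0$ and $w^2/4$ for $w<0$. From $w_0=0$ we have $\Delta_0=\sigma=0$, yet $w_1=-\eta\eps|z|^3/8$ is almost surely not stationary.

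\subsection{Proof for Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
For $c=1$, the example of Section~\ref{sec:rq2} attains both floors as $T\to\infty$. Let $c<1$, put $\beta=(1-\rho)/(1+\rho)$, and fix $\gamma>0$. Take $k$ large enough that $k/(k+1)\ge c$.

\emph{The instance.} For $\w=(u,v)\in\R^k\times\R$, let $f(\w;\xi)=\frac12\|\w\|^2+\ip{\xi}{\w}$. Let $\Data$ be uniform on the centered closed ball of radius $\sigma$, where $\sigma^2=1+2\gamma+\beta$. Then $\F=\frac12\|\w\|^2$, and Assumptions~\ref{as:noise}--\ref{as:pl} hold with $L=\mu=1$. Start from $\|u_0\|^2=1+\gamma$ and $v_0^2=1/\beta$.

Until $\|u_t\|^2$ first leaves $[1,1+2\gamma]$, select the $u$ block and the example $\xi_t=(u_t,-\beta v_0)$, which lies in the ball. The sample gradient is $(2u_t,(1-\beta)v_0)$. Since $4\|u_t\|^2\ge4$ and $(1-\beta)^2v_0^2=4(1-c)/c$, the coverage is at least $c$. From the exit time on, use $\xi_t=0$ and a sensitive mask, whose coverage is at least $k/(k+1)$. So Assumption~\ref{as:cover} always holds.

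\emph{The exit is unlikely within $k^2$ steps.} Up to the exit time, $u_t$ follows the recursion
\[
u_{t+1}=u_t-\tfrac{2}{k+2}\ip{u_t}{z}\,z,
\]
with an independent $z\sim\mathcal N(\mathbf 0,\mathbf I_k)$ at each step. Consider this recursion run forever. By rotation invariance, $\|u_{t+1}\|^2=(1+Y_t)\|u_t\|^2$, where the $Y_t$ are independent copies of
\[
Y=\frac{4z_1^2\,(\|z\|^2-k-2)}{(k+2)^2}.
\]
Write $\|z\|^2-k-2=(z_1^2-3)+\sum_{i\ge2}(z_i^2-1)$. The Gaussian moments $\E z_1^4=3$, $\E z_1^6=15$ and $\E z_1^8=105$ give $\E Y=0$ and $\E Y^2=96(k+6)/(k+2)^4$. Thus $\|u_t\|^2$ is a martingale, and its variance at $T=k^2$ is
\[
(1+\gamma)^2\big((1+\E Y^2)^T-1\big)=O(1/k).
\]
By Doob's maximal inequality, the probability of an exit by time $T$ is at most this variance divided by $\gamma^2$, which tends to $0$ as $k\to\infty$.

\emph{Comparison with the bounds.} It follows that, uniformly for $t\le T$,
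\[
\E\|\nabla\F(\w_t)\|^2=2\Delta_t\ge(1-o(1))(1+1/\beta).
\]
The gap $\Delta_0$ does not depend on $k$, so at $T=k^2$ the terms involving $\Delta_0$ in \eqref{eq:smooth} and \eqref{eq:pl} tend to $0$. A factor valid in either bound is therefore at least $(1+1/\beta)/(1+2\gamma+\beta)$. As $\gamma\to0$, this tends to $1/\beta=(1+\rho)/(1-\rho)$.
\end{proof}

\end{document}
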